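# Optimal Aggregation and Exact Adaptation in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive estimators of the slope in functional linear regression have been designed for particular families of parameter spaces. We give a general method and determine its limits. Any $N$ estimators, each judged by its own quadratic loss, can be merged into one that matches all of them with leading constant one. The merging uses no knowledge of the covariance operator or of the smoothness of the slope. When the eigenvalues decay as $j^{-\alpha}$ and the slope coefficients as $j^{-\beta}$, the cost in integrated squared error is of order $\{\log(Nn)/n\}^{(2\beta-1)/(\alpha+2\beta-1)}$. This order is optimal, and for polynomial $N$ it is smaller than the minimax risk by a power of $n$. Consequently one estimator is asymptotically minimax, with the exact constant, over any countable collection of parameter spaces satisfying a regularity condition. The spaces need not be convex or nested, they may depend on the unknown covariance, and their minimax constants need not be known. Exact adaptation over every collection of $N$ such spaces of comparable difficulty is possible if and only if $\log N=o(n^{1/(\alpha+2\beta)})$.

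**Keywords:** Adaptive estimation; Aggregation; Exact minimax constant; Functional data analysis; Inverse problem; Oracle inequality; Slope function.

**AMS Subject Classification:** Primary 62J05; secondary 62G20, 62C20.

## 1 Introduction

Spectra, growth curves and price trajectories are routinely used to explain a scalar outcome, most often through the functional linear model (Ramsay and Silverman, 2005). The data are $n$ independent pairs $(X_i,Y_i)$ with

$$Y_i=a+\int_0^1X_i(t)b(t)\,dt+Z_i. \tag{1}$$

The curves have an unknown law $P$ on $L_2([0,1])$. The errors are $N(0,\sigma^2)$ and independent of the curves. Our target is the slope $b$, and our main criterion is the mean integrated squared error (MISE) $\mathbb E\|\hat b-b\|^2$.

Let $\theta_j$ be the eigenvalues of the covariance operator and $b_j$ the coefficients of $b$ in its eigenbasis. For $\theta_j\asymp j^{-\alpha}$ and $|b_j|\lesssim j^{-\beta}$, Hall and Horowitz (2007) obtained, under further conditions, the minimax rate

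$$r_n=n^{-\frac{2\beta-1}{\alpha+2\beta}}. \tag{2}$$

Cai and Zhou (2008) asked for one procedure that is optimal over many parameter spaces at once. They showed that blockwise James–Stein shrinkage of the empirical principal component coefficients attains (2) for $2<\alpha<\beta$ when the eigenvalues are well spaced; see also Cai, Zhang and Zhou (2018). Comte and Johannes (2012) obtained adaptive rates over ellipsoids in a fixed basis, and Cai and Yuan (2012) did so for prediction. Exact constants are known mainly for ellipsoids. See Meister (2011) for model (1), and Cavalier and Tsybakov (2002) for exact adaptation with a known operator.

Each of these results pairs a special estimator with a special family of spaces. They leave open over which collections of spaces one can adapt, and at what cost. In direct problems, aggregation gives a general answer. Arbitrary estimators can be combined on held-out data at a cost of order $(\log N)/n$ (Nemirovski, 2000; Tsybakov, 2003). For the slope this argument breaks down, because held-out data measure prediction error, and two estimates that predict equally well may be far apart in $L_2$.

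In inverse problems, sharp oracle inequalities are available for affine estimators (Dalalyan and Salmon, 2012) and for estimators built from a dictionary (Abramovich, De Canditiis and Pensky, 2018). The closest work is that of Juditsky and Nemirovski (2021), who aggregate arbitrary estimates from indirect observations by testing convex hypotheses, with a special rule for Euclidean loss. They assume a known operator and a single loss. Their procedure is given finitely many convex sets, one of which contains the signal, and their adaptive bounds hold up to constant factors.

We construct a merging procedure that is given no parameter space at all, and prove three things about it.

1. It matches each of $N$ arbitrary estimators, each in its own quadratic loss, with leading constant one. In the setting of (2), for all $\alpha>1$ and $\beta>1/2$ and with no spacing condition, the remainder in MISE for given candidates is of order
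$$\left(\frac{\log(Nn)}{n}\right)^{\frac{2\beta-1}{\alpha+2\beta-1}}. \tag{3}$$
2. It yields exactly adaptive estimators over general collections of spaces. These include the spaces of Cai and Zhou, and Hölder and Besov balls whose minimax constants are unknown.
3. The order (3) is optimal. The number $N$ of spaces over which exact adaptation can be guaranteed has a sharp threshold at $\log N\asymp n^{1/(\alpha+2\beta)}$.

The gap between (2) and (3) has a simple source. Estimating $b$ from $J$ components costs the sum of variances $\sum_{j\le J}\sigma^2/(n\theta_j)$. Comparing candidates $T_1$ and $T_2$ requires only the number $\langle b,T_1-T_2\rangle$. This is a linear functional of the kind studied by Cai and Hall (2006), and it costs only the largest of those variances. Candidates can therefore be compared at frequencies well beyond those at which $b$ can be estimated.

Several ingredients are borrowed. Sample cloning is from Nemirovski (2000), and comparison through linear functionals appears in Goldenshluger (2009). Our weighting scheme adapts mirror averaging (Juditsky, Rigollet and Tsybakov, 2008) to experts that carry their own losses, an idea of Chernov and Vovk (2009). Its quadratic correction is in the spirit of Dai, Rigollet and Zhang (2012) and Wintenberger (2017). The cutoff is chosen by a variant of the method of Lepski (1990).

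Section 2 describes the procedure, Section 3 states its properties, and Section 4 contains the proofs.

## 2 Methodology

Given the curves, model (1) is a Gaussian sequence model in the empirical eigenbasis. The procedure works in that basis and never needs an individual eigenfunction to be well estimated. As in Cai and Zhou (2008), $\sigma$ is known. We take $n\ge3$.

### 2.1 Spectral decomposition

Let $K$ be the covariance operator of $X$ and $\hat K=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. Their eigenpairs, in decreasing order, are $(\theta_j,\phi_j)$ and $(\hat\theta_j,\hat\phi_j)$, and $b_j=\langle b,\phi_j\rangle$. For $\lambda>0$, let $\Pi_\lambda$ and $\hat\Pi_\lambda$ be the projections onto the spans of $\{\phi_j:\theta_j\ge\lambda\}$ and $\{\hat\phi_j:\hat\theta_j\ge\lambda\}$. Put

$$\hat g=\frac1n\sum_{i=1}^nY_i(X_i-\bar X),\qquad \tilde b=\sum_{j:\hat\theta_j>0}\hat\theta_j^{-1}\langle\hat g,\hat\phi_j\rangle\hat\phi_j. \tag{4}$$

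Given the curves, the coefficients of $\tilde b$ are independent $N(\langle b,\hat\phi_j\rangle,\sigma^2/(n\hat\theta_j))$ variables.

A *loss* is a bounded positive semidefinite operator $Q$, which may depend on $X_1,\dots,X_n$. We write

$$\|f\|_Q^2=\langle f,Qf\rangle,\qquad R_Q(\delta;P,b)=\sup_a\mathbb E\|\delta-b\|_Q^2$$

for an estimator $\delta$. The choice $Q=I$ gives the MISE, and we then omit the subscript. The choice $Q=\hat K$ gives the prediction error at the observed curves. Multiplication by the indicator of an interval gives the error on that interval. Inequalities between operators are meant as inequalities between quadratic forms.

### 2.2 A merging procedure

The inputs are estimators $\delta_1,\dots,\delta_N$, losses $Q_1,\dots,Q_N$ and a number $\rho\in(0,1)$. Indices with $Q_m=0$ may be discarded. Write $\|\cdot\|_m=\|\cdot\|_{Q_m}$ and set

$$L=\log(5Nn^4),\quad \sigma_n^2=\frac{\sigma^2}{\rho n},\quad \Lambda=\{2^{-k}:0\le k\le\lceil\log_2n\rceil\},\quad \mathbb B=\{f:\|f\|\le\log n\}.$$

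Let $q_m(\lambda)$ be the least $q$ with $Q_m\le q(\hat K+\lambda)$, and let $V_m(\lambda)=2\sigma_n^2q_m(\lambda)$. When a convex quadratic has several minimizers over $\mathbb B$, we take the one of least norm. There are four steps.

1. *Form the candidates.* Draw independent $N(0,\sigma^2)$ variables $\xi_i$ and put
$$Y_i'=\sqrt{1-\rho}\,Y_i+\sqrt\rho\,\xi_i,\qquad Y_i''=Y_i-\sqrt{(1-\rho)/\rho}\;\xi_i.$$
These two response vectors are independent given the curves. Let $T_m=\delta_m(X,Y')/\sqrt{1-\rho}$. Replace $T_m$ by the point of $\mathbb B$ nearest to it in $\|\cdot\|_m$, which does not increase $\|T_m-b\|_m$ for $b\in\mathbb B$. Define
$$G_m(f,y)=\|f-y\|_m^2-\|T_m-y\|_m^2,\qquad D_m(f)=\|f-T_m\|_m^2.$$

2. *Replicate.* Compute $\tilde b$ in (4) from $Y''$. Let $A=(\hat\theta_1+1)(\log n)^2/(2\sigma_n^2)$ and $S=\lceil A^2\rceil$. Draw independent centered Gaussian functions $\zeta_1,\dots,\zeta_S$ with covariance $S\sigma_n^2\hat K^{+}$, where $\hat K^+$ is the pseudoinverse. Put $W_t=\tilde b+\zeta_t-\bar\zeta$.

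3. *Average at each cutoff.* For each $\lambda\in\Lambda$, start from $w_{m,0}=1$ and compute, for $t=1,\dots,S$,
$$f_t^\lambda=\arg\min_{f\in\mathbb B}\sum_{m=1}^N\frac{w_{m,t-1}}{V_m(\lambda)}D_m(f), \tag{5}$$
$$w_{m,t}=w_{m,t-1}\exp\left\{\frac{G_m(f_t^\lambda,\hat\Pi_\lambda W_t)+\frac34D_m(f_t^\lambda)}{8SV_m(\lambda)}\right\}. \tag{6}$$

4. *Choose the cutoff.* Put
$$\hat G_m(\lambda,\lambda')=\frac1S\sum_tG_m(f_t^\lambda,\hat\Pi_{\lambda'}W_t),\qquad \bar D_m(\lambda)=\frac1S\sum_tD_m(f_t^\lambda).$$
Accept $\lambda$ if
$$\hat G_m(\lambda,\lambda')+\tfrac38\bar D_m(\lambda)\le48V_m(\lambda')L\quad\text{for all $m$ and all $\lambda'\le\lambda$ in $\Lambda$}. \tag{7}$$
Let $\hat\lambda$ be the largest accepted value, or $\min\Lambda$ if there is none. The estimator is
$$\hat b=\frac1S\sum_{t=1}^Sf_t^{\hat\lambda}. \tag{8}$$

If the candidates $T_m$ are fixed functions, no splitting is needed. We then take $\rho=1$ and $Y''=Y$.

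**Remark 1.** With a common loss, (5) is an ordinary weighted mean of the candidates. With different losses the weights are operators, so $\hat b$ can follow one candidate in some directions and another elsewhere. The auxiliary randomness can be removed by taking the expectation of (8) given the data. By Jensen's inequality this increases none of the risks.

## 3 Theoretical properties

The basic inequality requires no condition on the curves.

**Theorem 1.** *Let $\|b\|\le\log n$. Given the curves and the candidates, with probability at least $1-n^{-2}$, for all $m$ simultaneously,*

$$\|\hat b-b\|_m^2\le\|T_m-b\|_m^2+264\min_{\lambda\in\Lambda}q_m(\lambda)\left\{\sigma_n^2L+\lambda\|b-\hat\Pi_\lambda b\|^2\right\}. \tag{9}$$

For $Q_m=I$ the quantity minimized is $\sigma_n^2L/\lambda+\|b-\hat\Pi_\lambda b\|^2$. This is the usual risk bound for principal component regression, with the number of components replaced by $L$.

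We now pass to population quantities. For $\nu>0$ and $M=(M_0,M_1,\dots)$, let $\mathcal G(\nu,M)$ be the set of pairs $(P,b)$ with

$$\mathbb E\|X\|^l\le M_l\ \ (l\ge1),\qquad \|b\|^2\le M_0,\qquad \|b-\Pi_\lambda b\|^2\le M_0\lambda^{2\nu}\ \ (\lambda>0). \tag{10}$$

No decay rate or spacing is imposed on the eigenvalues. A loss has *order* $\tau\in[0,1]$ under $P$ if $Q\le K^\tau+\hat K^\tau$ almost surely, with zeroth powers read as $I$. Thus the MISE has order 0 and the prediction error has order 1.

**Theorem 2.** *Let $(P,b)\in\mathcal G(\nu,M)$ and $L\le\rho n$. For every $m$ such that $Q_m$ has order $\tau$,*

$$R_{Q_m}(\hat b;P,b)\le\frac{R_{Q_m}(\delta_m;P,\sqrt{1-\rho}\,b)}{1-\rho}+C\left(\frac L{\rho n}\right)^{\frac{2\nu+\tau}{2\nu+1}}, \tag{11}$$

*where $C$ depends only on $\nu$, $M$ and $\sigma$. For fixed candidates, (11) holds with $\rho=1$ and with $\mathbb E\|T_m-b\|_m^2$ as its first term.*

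The procedure does not use $\nu$, $M$ or $\tau$.

A parameter space $\mathcal F$ is a set of pairs $(P,b)$. It is *star-shaped* if $(P,b)\in\mathcal F$ implies $(P,xb)\in\mathcal F$ for $0\le x\le1$. Its minimax risk is

$$R_n^*(\mathcal F,Q)=\inf_\delta\sup_{\mathcal F}R_Q(\delta;P,b).$$

Call $(\mathcal F,Q)$ *regular* if $\mathcal F$ is a star-shaped subset of some $\mathcal G(\nu,M)$, the loss $Q$ has some order $\tau$ throughout $\mathcal F$, and

$$\left(\frac{\log^2n}n\right)^{\frac{2\nu+\tau}{2\nu+1}}=o\big(R_n^*(\mathcal F,Q)\big). \tag{12}$$

For prediction error, (12) asks only that the minimax risk be of larger order than $(\log^2n)/n$.

**Theorem 3.** *(i) For any countable collection of regular pairs there is one estimator $\hat b$ such that, for each pair in the collection,*

$$\sup_{\mathcal F}R_Q(\hat b;P,b)=(1+o(1))\,R_n^*(\mathcal F,Q). \tag{13}$$

*(ii) Let $(\mathcal F_\omega,Q)$, $\omega\in(0,1)^d$, be regular pairs with $\mathcal F_\omega$ increasing in each coordinate of $\omega$. Then one estimator satisfies (13) for Lebesgue almost every $\omega$.*

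For the main example, fix $\alpha>1$ and $\beta>1/2$. Let $\mathcal P$ be any nonempty set of laws that obey the moment bounds in (10) and

$$c_1j^{-\alpha}\le\theta_j\le c_2j^{-\alpha}. \tag{14}$$

Let $\mathcal F(\alpha,\beta)$ consist of the pairs with $P\in\mathcal P$ and $b=\sum b_j\phi_j$, where $|b_j|\le c_3j^{-\beta}$. Everything below also holds with the constraint $\sum j^{2\beta-1}b_j^2\le c_3^2$ instead. Suitable choices of $\mathcal P$ give both families of Cai and Zhou (2008).

**Proposition 1.** *(a) Every $\mathcal F(\alpha,\beta)$ is regular for the MISE.*

*(b) Suppose the estimators $\hat\Pi_\lambda\tilde b$, $\lambda\in\Lambda$, are added with loss $I$ to those merged in Theorem 3. Then its conclusions persist, and $\hat b$ also attains the minimax rate $r_n$ on every $\mathcal F(\alpha,\beta)$.*

*(c) Let $\mathcal P$ be a nonempty set of laws of stationary processes on the circle that obey the moment bounds in (10), with eigenvalue uniformly of order $(1+|k|)^{-\alpha}$ at frequency $k$. Let $F$ be a ball centered at zero in the periodic Besov space $B^s_{p,q}$, $1\le p,q\le\infty$, in any equivalent norm. If $s>(\alpha+1)(1/p-1/2)_+$, then $\mathcal P\times F$ is regular for the MISE.*

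Part (c) covers Hölder balls of every smoothness. To our knowledge, exact adaptation in MISE over such balls is new in ill-posed problems even when the operator is known.

The last theorem shows that these results cannot be improved in order. Put

$$k_n=n^{\frac1{\alpha+2\beta}},\qquad \gamma=\frac{2\beta-1}{\alpha+2\beta-1},\qquad\text{so that}\quad (k_n/n)^\gamma=r_n.$$

**Theorem 4.** *Let $\mathcal F=\mathcal F(\alpha,\beta)$, take the MISE as the loss, and let $n$ be large.*

*(i) For $n\le N\le e^{k_n}$,*

$$\sup_{T_1,\dots,T_N}\ \inf_\delta\ \sup_{\mathcal F}\Big\{R(\delta;P,b)-\min_m\|T_m-b\|^2\Big\}\asymp\left(\frac{\log N}n\right)^\gamma, \tag{15}$$

*and $\hat b$ attains this order. The lower bound holds for all $2\le N\le e^{k_n}$.*

*(ii) For each $\gamma'>\gamma$ there are $c>0$ and pairs $(P,u_n)\in\mathcal F$ such that $R(\delta;P,0)\le n^{-\gamma'}$ implies $R(\delta;P,u_n)\ge c(\log n/n)^\gamma$.*

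*(iii) Consider collections of at most $N$ star-shaped spaces $\mathcal F_m\subset\mathcal F$, possibly depending on $n$, with $R_n^*(\mathcal F_m)\ge cr_n$. If $\log N=o(k_n)$, then for every $c>0$, uniformly over these collections,*

$$\inf_\delta\max_m\frac{\sup_{\mathcal F_m}R(\delta;P,b)}{R_n^*(\mathcal F_m)}\to1. \tag{16}$$

*If $\log N\ge c_0k_n$ with $c_0>0$, then for some $c>0$ and some such collection the left side of (16) is at least $4-o(1)$.*

The zero slope satisfies (10) for every $\nu$. Part (ii), with the two candidates $0$ and $u_n$, therefore shows that the term $\log n$ in (3) is unavoidable when the smoothness is unknown.

**Remark 2.** The estimator of Theorem 3 merges nearly minimax estimators for the individual spaces, so it is only as explicit as they are. For a continuum of spaces we prove exactness at almost every parameter value, not at every value. The two-sided condition (14) is not monotone in $\alpha$, so for these spaces part (i) covers any prescribed countable set of parameter values, and part (ii) covers almost all $(\beta,c_3)$ for a given $\mathcal P$. Steps 1 and 2 use the normality of the errors and the value of $\sigma$.

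## 4 Proofs

We first state five lemmas, whose proofs are deferred to Section 4.5. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $N$ or $\rho$.

### 4.1 Technical lemmas

In Lemmas 1 and 2 we condition on the curves and the candidates, and assume $b\in\mathbb B$. Put

$$\mu_\lambda=\hat\Pi_\lambda b,\qquad \bar G_m(\lambda,y)=\frac1S\sum_tG_m(f_t^\lambda,y).$$

**Lemma 1.** *For each $\lambda\in\Lambda$, with probability at least $1-Ne^{1-L}$,*

$$\hat G_m(\lambda,\lambda)+\tfrac34\bar D_m(\lambda)\le8V_m(\lambda)L\quad\text{for all }m.$$

**Lemma 2.** *For each $m$ and $\lambda,\lambda'\in\Lambda$, with probability at least $1-2e^{-L}$,*

$$|\hat G_m(\lambda,\lambda')-\bar G_m(\lambda,\mu_{\lambda'})|\le\tfrac18\bar D_m(\lambda)+16V_m(\lambda')L.$$

The next lemma takes the place of bounds on individual eigenfunctions. Its second part is a weighted form of the argument of Davis and Kahan (1970).

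**Lemma 3.** *Assume the moment bounds in (10). Let $0<\varepsilon<1$ and $4n^{\varepsilon-1}\le\lambda\le1$. With probability at least $1-Cn^{-2}$, where $C$ depends only on $\varepsilon$ and $M$,*

$$\tfrac12(K+\lambda)\le\hat K+\lambda\le\tfrac32(K+\lambda) \tag{17}$$

*and, for every $b$,*

$$\|b-\hat\Pi_\lambda b\|^2\le2\|b-\Pi_{2\lambda}b\|^2+50\,n^{\varepsilon-1}\sum_{j:\theta_j\ge2\lambda}b_j^2/\theta_j. \tag{18}$$

The lower bounds rest on a form of Assouad's lemma and on one construction.

**Lemma 4.** *Let $u_1,\dots,u_k$ be orthogonal with $n\|u_i\|_K^2\le\sigma^2/4$. Let $\mathcal V=\{\sum_i\pm u_i\}$ and $\Delta^2=\sum_i\|u_i\|^2$. Then every estimator satisfies $\max_{v\in\mathcal V}R(\delta;P,v)\ge\Delta^2/4$.*

**Lemma 5.** *Let $P\in\mathcal P$ and let $1\le k\le k_n$ be an integer. There are $J\asymp(n/k)^{1/(\alpha+2\beta-1)}$ and $u_1,\dots,u_k$ as in Lemma 4 with $\{P\}\times\mathcal V\subset\mathcal F(\alpha,\beta)$ and $\Delta^2\asymp(k/n)^\gamma$. The $u_i$ are combinations of disjoint subsets of $\{\phi_{J+1},\dots,\phi_{2J}\}$.*

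### 4.2 Proof of Theorem 1

We use three elementary facts. First, for every $x>0$,

$$G_m(f,y)-G_m(f,y')=2\langle f-T_m,Q_m(y'-y)\rangle\le xD_m(f)+x^{-1}\|y-y'\|_m^2. \tag{19}$$

Second, if $\hat\Pi_\lambda u=0$, then

$$\|u\|_m^2\le q_m(\lambda)\langle u,(\hat K+\lambda)u\rangle\le2\lambda q_m(\lambda)\|u\|^2. \tag{20}$$

Third, $q_m(\lambda)$ is nonincreasing and $\lambda q_m(\lambda)$ is nondecreasing. This holds because $\hat K+\lambda'\le\hat K+\lambda\le(\lambda/\lambda')(\hat K+\lambda')$ for $\lambda'\le\lambda$.

Since $|\Lambda|\le n$, the conclusions of Lemmas 1 and 2 hold for all $m,\lambda,\lambda'$ outside an event of probability at most $(eNn+2Nn^2)e^{-L}\le n^{-2}$. We work on the complement of that event. Let $\lambda_*$ be the largest $\lambda\in\Lambda$ with

$$\lambda\|b-\mu_\lambda\|^2\le\sigma_n^2L, \tag{21}$$

or $\min\Lambda$ if there is none.

We first show that $\lambda_*$ is accepted. Fix $m$ and $\lambda'\le\lambda_*$, and write $D=\bar D_m(\lambda_*)$ and $V=V_m(\lambda')\ge V_m(\lambda_*)$. Lemmas 1 and 2 give

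$$\bar G_m(\lambda_*,\mu_{\lambda_*})\le-\tfrac58D+24VL.$$

Also $\|\mu_{\lambda'}-\mu_{\lambda_*}\|_m^2\le VL$. This is trivial if $\lambda'=\lambda_*$. Otherwise $\lambda_*$ satisfies (21), and the bound follows from (20) and $\|\mu_{\lambda'}-\mu_{\lambda_*}\|\le\|b-\mu_{\lambda_*}\|$. Now (19) with $x=1/8$ gives

$$\bar G_m(\lambda_*,\mu_{\lambda'})\le-\tfrac12D+32VL.$$

Lemma 2 turns this into $\hat G_m(\lambda_*,\lambda')\le-\frac38D+48VL$, which is (7).

Hence $\hat\lambda$ is accepted and $\hat\lambda\ge\lambda_*$. For $\lambda\le\lambda_*$, condition (7) and Lemma 2 give

$$\bar G_m(\hat\lambda,\mu_\lambda)\le-\tfrac14\bar D_m(\hat\lambda)+64V_m(\lambda)L.$$

The function $G_m(\cdot,b)$ is convex. Using (19) with $x=1/4$ and then (20), we obtain

$$G_m(\hat b,b)\le\bar G_m(\hat\lambda,b)\le q_m(\lambda)\left\{128\sigma_n^2L+8\lambda\|b-\mu_\lambda\|^2\right\}. \tag{22}$$

This is the required bound for $\lambda\le\lambda_*$.

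If $\lambda>\lambda_*$, then $2\lambda_*$ belongs to $\Lambda$ and violates (21). Since $\|b-\mu_\lambda\|$ is nondecreasing in $\lambda$, we have $\sigma_n^2L<2\lambda_*\|b-\mu_\lambda\|^2$. Applying (22) at $\lambda_*$ yields

$$G_m(\hat b,b)\le264\,\lambda_*q_m(\lambda_*)\|b-\mu_\lambda\|^2\le264\,\lambda q_m(\lambda)\|b-\mu_\lambda\|^2.\qquad\blacksquare$$

### 4.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By enlarging $C$ we may assume that $n$ is large, so that $b\in\mathbb B$. Put $\ell=L/\rho\in[1,n]$, $\nu'=\min(\nu,1/2)$ and $\varepsilon=\nu'/(2\nu+1)$. Choose $\lambda\in\Lambda$ with

$$\lambda\le(\ell/n)^{1/(2\nu+1)}<2\lambda.$$

Since $\varepsilon<2\nu/(2\nu+1)$, we have $\lambda\ge4n^{\varepsilon-1}$ for large $n$, so Lemma 3 applies. Splitting the sum at $\theta_j=\sqrt\lambda$ gives

$$\lambda\sum_{\theta_j\ge2\lambda}b_j^2/\theta_j\le\|b-\Pi_{\sqrt\lambda}b\|^2+\sqrt\lambda\,\|b\|^2\le2M_0\lambda^{\nu'}.$$

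On the event of Lemma 3 it follows that

$$\lambda\|b-\hat\Pi_\lambda b\|^2\le C\big(\lambda^{2\nu+1}+n^{\varepsilon-1}\lambda^{\nu'}\big)\le C(\ell+\ell^\varepsilon)/n\le C\ell/n.$$

On the same event, (17) and the operator monotonicity of $x^\tau$ give

$$Q_m\le3(\hat K+\lambda)^\tau\le3\lambda^{\tau-1}(\hat K+\lambda).$$

So $q_m(\lambda)\le3\lambda^{\tau-1}$, and the remainder in (9) is at most

$$C\lambda^{\tau-1}\ell/n\le C(\ell/n)^{(2\nu+\tau)/(2\nu+1)}.$$

The events of Theorem 1 and Lemma 3 fail with total probability at most $Cn^{-2}$. The loss never exceeds $4\|Q_m\|\log^2n$. Moreover $\|Q_m\|\le2+\|K\|+n^{-1}\sum_i\|X_i\|^2$, which has a bounded fourth moment. By Hölder's inequality, the failure event contributes at most $Cn^{-3/2}\log^2n\le C/n$ to the risk.

Finally, $(X,Y')$ is a sample from (1) with slope $\sqrt{1-\rho}\,b$ and error variance $\sigma^2$. Hence $\mathbb E\|T_m-b\|_m^2$ is at most the first term on the right of (11). $\blacksquare$

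*Proof of Theorem 3.* Take $\rho=1/\log n$. Call an estimator *nearly minimax* for a pair if its maximum risk is at most $R_n^*+n^{-2}$. By (12), $nR_n^*\to\infty$ for each regular pair.

For (i), merge nearly minimax estimators for the first $n$ pairs, each with its own loss. Then $L=O(\log n)$. Each space is star-shaped, so (11) and (12) bound the maximum risk by

$$(1-\rho)^{-1}(R_n^*+n^{-2})+o(R_n^*)=(1+o(1))R_n^*.$$

For (ii), merge nearly minimax estimators for the points of the grid of mesh $n^{-2}$ in $(0,1)^d$. Again $L=O(\log n)$. The function $h_n(\omega)=\log R_n^*(\mathcal F_\omega,Q)$ is nondecreasing in each coordinate. Fix a compact cube in $(0,1)^d$. For large $n$, the values of $h_n$ on it lie between $-\log n$ and a constant.

Call a grid cell in this cube *bad* if $h_n$ increases by more than $1/\log n$ from its lowest corner to its highest corner. The cells form at most $dn^{2(d-1)}$ chains in the direction $(1,\dots,1)$. Along a chain the increments telescope, so each chain has $O(\log^2n)$ bad cells. The bad cells thus have total volume $O(n^{-2}\log^2n)$, which is summable in $n$.

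By the Borel–Cantelli lemma, almost every $\omega$ in the cube lies in a good cell for all large $n$. The highest corner $\omega'$ of that cell satisfies $\mathcal F_\omega\subset\mathcal F_{\omega'}$ and $R_n^*(\mathcal F_{\omega'},Q)\le e^{1/\log n}R_n^*(\mathcal F_\omega,Q)$. Applying (11) on $\mathcal F_\omega$ with the estimator for $\omega'$ gives (13). Countably many such cubes exhaust $(0,1)^d$. $\blacksquare$

### 4.4 Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* (a) If $\theta_j<\lambda$, then $j>(c_1/\lambda)^{1/\alpha}$. Hence $\mathcal F(\alpha,\beta)\subset\mathcal G(\nu,M)$ with $\nu=(2\beta-1)/(2\alpha)$, for which $2\nu/(2\nu+1)=\gamma$. Lemmas 4 and 5 with $k=\lfloor k_n\rfloor$ give $R_n^*\ge cr_n$, and (12) follows.

(b) The enlarged list still has $L=O(\log n)$, so the proof of Theorem 3 is unchanged. By Theorem 2 it suffices to find one added estimator with maximum risk $O(r_n)$. Take $\lambda\in\Lambda$ with $\lambda\asymp k_n^{-\alpha}$, and $\varepsilon=1/(\alpha+2\beta)$. Lemma 3 applies because $\beta>1/2$. Given the curves, the risk of $\hat\Pi_\lambda\tilde b$ is

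$$\|b-\hat\Pi_\lambda b\|^2+\frac{\sigma^2}n\sum_{\hat\theta_j\ge\lambda}\hat\theta_j^{-1}.$$

Under (17), $\hat\theta_j\ge\lambda$ forces $\theta_j\ge\lambda/3$, so the sum has $O(k_n)$ terms. Together with (18), this bounds the display by $C\{\lambda^{2\nu}+k_n/(n\lambda)\}\le Cr_n$. Off the event of Lemma 3 the display is at most $Cn$, which contributes $O(1/n)$.

(c) Put $s'=s-(1/p-1/2)_+$. The embedding $B^s_{p,q}\subset B^{s'}_{2,\infty}$ bounds the squared norm of $b$ beyond frequency $J$ by $CJ^{-2s'}$. So (10) holds with $\nu=s'/\alpha$.

For the lower bound, take the periodized Meyer wavelets $\psi_{ji}$ at a level with $2^j\asymp n^{1/(2s+\alpha+1)}$, and put $u_i=\kappa2^{-j(s+1/2)}\psi_{ji}$. These functions involve only frequencies of order $2^j$. For small $\kappa$ they satisfy the hypothesis of Lemma 4, and $\mathcal V\subset F$ by the wavelet characterization of Besov norms (Meyer, 1992). Thus $R_n^*\ge cn^{-2s/(2s+\alpha+1)}$. Condition (12) holds if $s'/(2s'+\alpha)>s/(2s+\alpha+1)$, which is the stated condition on $s$. $\blacksquare$

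*Proof of Theorem 4.* Fix $P\in\mathcal P$ for the lower bounds.

(i) The upper bound is Theorem 2 for fixed candidates, since $L\le7\log N$ when $N\ge n$. For the lower bound, apply Lemma 5 with $k=\min(\lfloor\log_2N\rfloor,\lfloor k_n\rfloor)$ and take the points of $\mathcal V$ as candidates. The minimum in (15) vanishes on $\mathcal V$, so Lemma 4 gives the claim.

(ii) Apply Lemma 5 with $k=\lfloor(\gamma'-\gamma)\log n\rfloor$, and let $u_n=\sum_iu_i$ be the resulting vertex. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the sample under the slopes $0$ and $u_n$, with intercepts as in (25) below. By (25), $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le k/8$.

Let $E=\{\|\delta\|\ge\Delta/2\}$. Markov's inequality gives $\mathbb P_0(E)\le4n^{-\gamma'}/\Delta^2\le n^{\gamma-\gamma'}$ for large $n$. The data processing inequality gives

$$\mathbb P_1(E)\log\{1/\mathbb P_0(E)\}\le k/8+\log2.$$

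Hence $\mathbb P_1(E)\le1/2$ for large $n$, and $R(\delta;P,u_n)\ge\Delta^2/8$.

(iii) If $\log N=o(k_n)$, then $\rho=(L/k_n)^{1/2}\to0$. Merge nearly minimax estimators for the spaces $\mathcal F_m$ with this $\rho$. The remainder in (11) is $C\rho^\gamma r_n=o(r_n)$, uniformly in $m$ and in the collection. This proves (16).

For the converse we may assume $c_0\le1$. Apply Lemma 5 with $k=\lfloor c_0k_n\rfloor$, so that $|\mathcal V|\le N$, $J\asymp k_n$ and $\Delta^2\asymp r_n$. Let $h=1/16$. For $v\in\mathcal V$, let $\mathcal F_v$ consist of the law $P$ together with the slopes

$$\{xv:0\le x\le1\}\cup\{xv':0\le x\le h,\ v'\in\mathcal V\}.$$

These spaces are star-shaped subsets of $\mathcal F$. Lemma 4 applied to $h\mathcal V$ gives $R_n^*(\mathcal F_v)\ge h^2\Delta^2/4\ge cr_n$. Applied to $\mathcal V$, it shows that every estimator has maximum risk at least $\Delta^2/4$ on some $\mathcal F_v$. It remains to prove that, uniformly in $v$,

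$$R_n^*(\mathcal F_v)\le(1/16+o(1))\Delta^2. \tag{23}$$

Use the estimator $\hat xv$, where $\hat x$ is $\langle\hat g,v\rangle/\|v\|_{\hat K}^2$ clipped to $[0,1]$, or zero if the denominator vanishes. Given the curves, this ratio is $\langle b,\hat Kv\rangle/\|v\|^2_{\hat K}$ plus a centered normal error $z$ of variance $\sigma^2/(n\|v\|_{\hat K}^2)$.

Apply Lemma 3 with $\lambda=\theta_{2J}/2$ and $\varepsilon=1/(\alpha+2\beta)$. By (17), $\frac14\|u\|_K^2\le\|u\|_{\hat K}^2\le2\|u\|_K^2$ on the span of $\phi_1,\dots,\phi_{2J}$. All points of $\mathcal V$ have the same norm $\|v\|_K$, and $n\|v\|_K^2\asymp k$. So on this event $z$ has variance $O(1/k)$.

If $b=xv$, the error $\|\hat xv-b\|$ is at most $|z|\Delta$. If $b=xv'$ with $x\le h$, the Cauchy–Schwarz inequality bounds the mean of the ratio by $\sqrt8\,h$ in absolute value, so the error is at most $(4h+|z|)\Delta$. Off the event the error is at most $2\Delta$. Since $16h^2=1/16$, (23) follows. $\blacksquare$

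### 4.5 Proofs of auxiliary lemmas

#### 4.5.1 Proof of Lemmas 1 and 2

Under our conditioning, $\tilde b$ is Gaussian with covariance $\Sigma=\sigma_n^2\hat K^+$. Each $W_t$ has covariance $\Sigma+(S-1)\Sigma=S\Sigma$, and distinct $W_t$ have cross-covariance $\Sigma-\Sigma=0$. The $W_t$ are therefore independent, and $\mathbb E\,\hat\Pi_\lambda W_t=\mu_\lambda$. Write $\mathbb E_{t-1}$ for expectation given $W_1,\dots,W_{t-1}$. These variables determine $f_t^\lambda$.

By (19), the variable

$$e_t=G_m(f_t^\lambda,\hat\Pi_{\lambda'}W_t)-G_m(f_t^\lambda,\mu_{\lambda'})$$

is conditionally a centered normal variable. We have $\hat\Pi_{\lambda'}\hat K^+\le2(\hat K+\lambda')^{-1}$ and $Q_m(\hat K+\lambda')^{-1}Q_m\le q_m(\lambda')Q_m$. Its conditional variance is thus at most $4SV_m(\lambda')D_m(f_t^\lambda)$, and for real $z$,

$$\mathbb E_{t-1}\exp(ze_t/S)\le\exp\{2z^2V_m(\lambda')D_m(f_t^\lambda)/S\}. \tag{24}$$

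Take $z=\pm1/(16V_m(\lambda'))$ and iterate over $t$. This gives

$$\mathbb E\exp\left\{\frac{\pm[\hat G_m(\lambda,\lambda')-\bar G_m(\lambda,\mu_{\lambda'})]-\bar D_m(\lambda)/8}{16V_m(\lambda')}\right\}\le1,$$

and Lemma 2 follows from Markov's inequality.

For Lemma 1, use (24) with $\lambda'=\lambda$ and $z=1/(8V_m(\lambda))$. By (6), $\mathbb E_{t-1}w_{m,t}\le w_{m,t-1}e^{x_m/S}$, where

$$x_m=\frac{G_m(f_t^\lambda,\mu_\lambda)+D_m(f_t^\lambda)}{8V_m(\lambda)}=\frac{\langle Q_m(f_t^\lambda-T_m),\,f_t^\lambda-\mu_\lambda\rangle}{4V_m(\lambda)}.$$

Since $\mu_\lambda\in\mathbb B$, the first-order condition for (5) gives $\sum_mw_{m,t-1}x_m\le0$.

Moreover $\|Q_m\|\le q_m(\lambda)(\hat\theta_1+1)$, so $|x_m|\le\|Q_m\|(\log n)^2/V_m(\lambda)\le A\le S$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb E_{t-1}\sum_mw_{m,t}\le(1+A^2/S^2)\sum_mw_{m,t-1}.$$

Hence $\mathbb E\sum_mw_{m,S}\le Ne^{A^2/S}\le eN$. By Markov's inequality, with probability at least $1-Ne^{1-L}$ every $w_{m,S}$ is at most $e^L$. Taking logarithms gives Lemma 1. $\blacksquare$

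#### 4.5.2 Proof of Lemma 3

We use the following consequence of Oliveira (2010, Lemma 1). Let $\Xi_1,\dots,\Xi_n$ be i.i.d. random vectors with $\|\Xi_i\|^2\le H$ and $\|\mathbb E\,\Xi_1\otimes\Xi_1\|\le1$. Then for $0<x\le1$ and a universal constant $c>0$,

$$\mathbb P\left(\Big\|\frac1n\sum_i\Xi_i\otimes\Xi_i-\mathbb E\,\Xi_1\otimes\Xi_1\Big\|>x\right)\le4n^2e^{-cnx^2/H}.$$

The bound does not involve the dimension, so it extends to separable Hilbert spaces by finite-dimensional projection.

We may assume that $\mathbb EX=0$ and that $n$ is large. Put $\eta=(n^{\varepsilon-1}/\lambda)^{1/2}\in[n^{-1/2},1/2]$ and

$$U_i=(K+\lambda)^{-1/2}X_i,\qquad U_i'=U_i\,1\{\|X_i\|^2\le n^{\varepsilon/2}\}.$$

By the moment bounds, $U_i=U_i'$ for all $i$ with probability at least $1-Cn^{-2}$. Since $\lambda\ge1/n$, they also imply that $\|\mathbb EU_1'\|$ and $\|\mathbb E(U_1\otimes U_1-U_1'\otimes U_1')\|$ are at most $C/n\le\eta/8$.

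Apply the inequality above to $\Xi_i=(1,U_i')/\sqrt2$, with $H=n^{\varepsilon/2}/\lambda$ and $x=\eta/16$. Except with probability $4n^2\exp(-cn^{\varepsilon/2})$, the empirical first and second moments of the $U_i'$ are within $\eta/8$ of their expectations. On the intersection of these events,

$$\|(K+\lambda)^{-1/2}(\hat K-K)(K+\lambda)^{-1/2}\|=\Big\|\frac1n\sum_iU_i\otimes U_i-\mathbb EU_1\otimes U_1-\bar U\otimes\bar U\Big\|\le\frac\eta4+\frac{\eta^2}{16}\le\eta.$$

This proves (17).

Let $\Gamma=I-\hat\Pi_\lambda$. By (17), $\|\Gamma(K+\lambda)^{1/2}\|\le2\sqrt\lambda$. The range of $\Pi_{2\lambda}$ is finite-dimensional. Let $\kappa$ be the least constant with $\|\Gamma u\|\le\kappa\|K^{-1/2}u\|$ for all $u$ in this range. For such $u$,

$$\Gamma u=\hat K\Gamma K^{-1}u+\Gamma(K-\hat K)K^{-1}u.$$

The first term has norm at most $\lambda\kappa\|K^{-3/2}u\|\le\frac\kappa2\|K^{-1/2}u\|$. The second has norm at most

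$$2\sqrt\lambda\,\eta\,\|(K+\lambda)^{1/2}K^{-1}u\|\le\sqrt{6\lambda}\,\eta\,\|K^{-1/2}u\|.$$

Hence $\kappa\le2\sqrt{6\lambda}\,\eta$, so $\kappa^2\le24n^{\varepsilon-1}$. Now (18) follows from

$$\|\Gamma b\|\le\|b-\Pi_{2\lambda}b\|+\kappa\|K^{-1/2}\Pi_{2\lambda}b\|.\qquad\blacksquare$$

#### 4.5.3 Proof of Lemmas 4 and 5

Pair each slope $b$ with the intercept $a=-\langle\mathbb EX,b\rangle$. The Kullback–Leibler divergence between the laws of the sample under $b$ and $b'$ is then

$$n\|b-b'\|_K^2/(2\sigma^2). \tag{25}$$

For points of $\mathcal V$ that differ in one sign, this is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under the uniform prior on $\mathcal V$, the sign of $\langle\delta,u_i\rangle$ is therefore wrong with probability at least $1/4$. A wrong sign costs at least $\|u_i\|^2$ in the direction of $u_i$. Summing over these orthogonal directions proves Lemma 4.

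For Lemma 5, let $x=(n/k)^{1/(\alpha+2\beta-1)}$. Since $k\le k_n$, we have $x\ge k$, so $J=k\lceil x/k\rceil$ lies in $[x,2x]$. Divide $\{J+1,\dots,2J\}$ into sets $I_1,\dots,I_k$ of equal size, and put

$$u_i=\kappa J^{-\beta}\sum_{j\in I_i}\phi_j,\qquad \kappa=\min\{2^{-\beta}c_3,\ \sigma/(2\sqrt{c_2})\}.$$

Every point of $\mathcal V$ satisfies both forms of the constraint on $b$. Moreover

$$n\|u_i\|_K^2\le c_2\kappa^2nJ^{1-\alpha-2\beta}/k\le\sigma^2/4,\qquad \Delta^2=\kappa^2J^{1-2\beta}\asymp(k/n)^\gamma.\qquad\blacksquare$$
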